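# The Hardness Threshold for Approximate Clearing with Credit Default Swaps and Default Costs

Claude

*Autonomous unpublished manuscript*

### Abstract

A financial network with credit default swaps (CDSs) and default costs may have no clearing solution. Schuldenzucker, Seuken and Battiston showed that it is NP-complete to distinguish networks with an exact solution from networks with no $\varepsilon$-approximate solution, for an unspecified small $\varepsilon$.

We extend their theorem to the optimal range of $\varepsilon$. Fix the shares $\alpha$ and $\beta$ of external and interbank assets that survive a default. There is a threshold $\varepsilon^*(\alpha,\beta)\le 1/3$ such that the problem is NP-complete for $0<\varepsilon<\varepsilon^*$, while for $\varepsilon>\varepsilon^*$ every non-degenerate network has an $\varepsilon$-solution. We determine the threshold whenever $\beta\le\alpha$, and for $\alpha<\beta$ outside a rectangle covering less than 4% of the parameter square. For example, $\varepsilon^*=(1-m)/(2+m)$ if $m=\min(\alpha,\beta)\ge 2/5$, and $\varepsilon^*=1/3$ if $\beta=0$.

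## 1 Introduction

A regulator who simulates a shock to the banking system needs to know how much each bank will pay. This is the *clearing problem*. A solution assigns to every bank a *recovery rate*, the fraction of its liabilities that it pays, in a way that agrees with the payments it receives. If all contracts are debts, a solution exists and is easy to find (Eisenberg and Noe, 2001), even if bankruptcy destroys part of a bank's assets (Rogers and Veraart, 2013). A *credit default swap* (CDS) pays its holder when a third bank defaults. Networks with both CDSs and default costs can fail to have a solution (Schuldenzucker, Seuken and Battiston, 2020).

The natural response is to tolerate an error $\varepsilon$. The first main theorem of Schuldenzucker, Seuken and Battiston (2017), henceforth SSB, shows that a very small tolerance does not help. For any nonzero default costs and small enough $\varepsilon$, it is NP-complete to tell networks with an exact solution from networks with no $\varepsilon$-solution. No value of $\varepsilon$ is given. If a share $\beta<1$ of interbank assets survives a default, their proof needs $\varepsilon$ to be of order $(1-\beta)^2$. This leaves two questions:

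1. For which errors is the problem hard?
2. How large an error must be tolerated for a solution to be guaranteed?

We show that the two questions have the same answer. Below the error $\varepsilon^*$ at which existence becomes guaranteed, the problem is NP-complete. There is thus no interval of errors in which unsolvable networks exist but are easy to tell from solvable ones, unless P = NP. This holds for all default costs (Section 3).

We then compute $\varepsilon^*$ (Section 4). It never exceeds $1/3$. For small default costs it is linear in the costs. If a default destroys 10% of all assets, then $\varepsilon^*=1/29$. If it destroys half, then $\varepsilon^*=1/5$, and if it destroys everything, then $\varepsilon^*=1/3$. We prove our formula exact outside a small rectangle of parameters. Inside the rectangle it remains a lower bound and is within $0.035$ of the true value. We make no claim at $\varepsilon=\varepsilon^*$ itself, and our existence proof does not give an efficient algorithm.

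Work on explicit errors has so far concerned the second main theorem of SSB. That theorem is about *finding* an approximate solution *without* default costs, where one always exists. Ioannidis, de Keijzer and Ventre (2023) and Dohn, Hansen and Klinkby (2024) proved PPAD-hardness up to about $0.048$ and $0.101$, respectively, for somewhat stricter solution concepts. Kanellopoulos and Melissourgos (2026) gave an algorithm for a restricted class of networks. Čertík (2026) located the threshold of that search problem at $0.2712\ldots$. With default costs, Dohn, Hansen and Klinkby showed that deciding *exact* existence is $\exists\mathbb R$-complete if only external assets are subject to the costs. We know of no earlier explicit error for the gap problem, and of no earlier existence guarantee for all default costs below the trivial error $1/2$.

### Techniques Used

Like SSB, we obtain hardness by attaching an unsolvable subnetwork to a network that evaluates a formula. We also use their source and sink banks and variants of their zero-one and NAND gadgets. Our gates need to tolerate errors in only one direction, which allows large $\varepsilon$. In addition, we show how to switch an *arbitrary* unsolvable network on and off by replacing its debts with CDSs.

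To build unsolvable networks, we amplify the jump in a bank's recovery rate at default. Near the threshold, the permitted error can hide almost all of this jump. A long chain of banks, each writing a CDS on its predecessor, enlarges what remains. High and low recovery rates are treated asymmetrically, as in Dohn, Hansen and Klinkby (2024).

To prove existence, we apply Brouwer's theorem to $n+1$ recovery rate vectors at once, where $n$ is the number of banks. The discontinuity is smoothed at a different place in each vector, so that each bank spoils at most one of them. Staggered samples of this kind are familiar from hardness proofs for Nash equilibria (Daskalakis, Goldberg and Papadimitriou, 2009; Chen, Deng and Teng, 2009). We compare vectors through the ratios of their recovery rates and of their losses, as does Čertík (2026, Lemma 4.2). Our bound becomes tight because we also keep the vectors *ordered*, like the vertices of a Freudenthal simplex in discrete fixed point arguments. Between ordered vectors, the favorable and adverse effects of defaults on a balance sheet cannot compound.

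### Basic Notation

Let $[x]=\min(1,\max(0,x))$. Vectors are compared coordinatewise. For $0<\delta<1$ we use the finite grid
$$\Gamma_\delta=\{(1-\delta)^k:k=0,1,\dots\}\cap[1/3,1].$$
For every $\zeta\in[1/3,1]$, the least $\gamma\in\Gamma_\delta$ with $\gamma\ge\zeta$ satisfies $1-\delta<\zeta/\gamma\le1$. We say that $\gamma$ *matches* $\zeta$.

## 2 Financial Networks with CDSs and Default Costs

The model and the solution concept are those of SSB.

### 2.1 The Model

A *financial system* $(N,e,c,\alpha,\beta)$ consists of a finite set $N$ of banks, external assets $e_i\ge0$, contracts, and parameters $\alpha,\beta\in[0,1]$. Bank $i$ writes to bank $j$ a debt of notional $c^\emptyset_{i,j}\ge0$ and, for each *reference* bank $k$, a CDS of notional $c^k_{i,j}\ge0$. The banks named in a contract are distinct, and every reference bank writes some debt. The system is *non-degenerate* if every bank that writes a contract writes some debt. All systems in this paper are non-degenerate.

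At recovery rates $r\in[0,1]^N$, the liabilities are
$$l_{i,j}(r)=c^\emptyset_{i,j}+\sum_k(1-r_k)c^k_{i,j},\qquad l_i(r)=\sum_j l_{i,j}(r).$$
The assets before and after default costs are
$$a_i(r)=e_i+\sum_j r_jl_{j,i}(r),\qquad a_i'(r)=\alpha e_i+\beta\sum_j r_jl_{j,i}(r).$$
The vector $r$ is an *exact solution* if $r_i=1$ whenever $a_i(r)\ge l_i(r)$, and $r_i=a_i'(r)/l_i(r)$ otherwise.

A bank that writes a contract has $l_i(r)>0$ for all $r$. For such a bank we put
$$u_i=\frac{e_i}{l_i(r)},\qquad v_i=\frac{\sum_j r_jl_{j,i}(r)}{l_i(r)},\qquad x_i=u_i+v_i,\qquad y_i=\alpha u_i+\beta v_i .$$
Thus $x_i=a_i/l_i$, $y_i=a_i'/l_i$ and $y_i\le x_i$.

### 2.2 Approximate Solutions

**Definition 1** (SSB, Definition 2)**.** A vector $r\in[0,1]^N$ is an *$\varepsilon$-solution* if every bank that writes no contract has $r_i\ge1-\varepsilon$, and every other bank satisfies at least one of

- **(S)** $r_i\ge1-\varepsilon$ and $x_i\ge1-\varepsilon$;
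- **(D)** $|r_i-y_i|\le\varepsilon$ and $x_i<1+\varepsilon$.

An $\varepsilon$-solution remains one when $\varepsilon$ grows. This leads to our main object.

**Definition 2** (Existence Threshold)**.** Let $\varepsilon^*(\alpha,\beta)$ be the infimum of all $\varepsilon>0$ such that every non-degenerate system with parameters $\alpha,\beta$ has an $\varepsilon$-solution.

Unsolvability survives small changes to the data, at a small loss in the error.

**Lemma 1** (Perturbation)**.** *Let $0<\varepsilon<\varepsilon_1$ and let $Z$ be a non-degenerate system with no $\varepsilon_1$-solution. Every sufficiently small change to its external assets and positive notionals gives a system with no $\varepsilon$-solution.*

*Proof.* For a bank that writes a contract, $l_i$ is bounded below by its total debt, which is positive. Hence a small enough change moves $x_i$ and $y_i$ by at most $\varepsilon_1-\varepsilon$, uniformly in $r$. An $\varepsilon$-solution of the changed system would then be an $\varepsilon_1$-solution of $Z$. $\square$

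Our constructions use a *sink* $t$, which writes no contracts, and a *source* $s$. The source owes a debt of $1$ to $t$, and its external assets are twice the total notional it writes. Then $x_s\ge2$. So $r_s=1$ in an exact solution, and $r_s>2/3$ in an $\varepsilon$-solution with $\varepsilon<1/3$.

## 3 The Complexity of Deciding Existence below the Threshold

The promise problem $\varepsilon$-HasClearing$^{\alpha,\beta}$ of SSB takes as input a non-degenerate system with parameters $\alpha,\beta$ and rational data. The answer is Yes if the system has an exact solution and No if it has no $\varepsilon$-solution. Our first main result is that this problem is hard all the way up to the existence threshold.

**Theorem 1.** *Fix rational $\alpha,\beta\in[0,1]$ and a rational $\varepsilon>0$.*

- *If $\varepsilon<\varepsilon^*(\alpha,\beta)$, then $\varepsilon$-HasClearing$^{\alpha,\beta}$ is NP-complete.*
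- *If $\varepsilon>\varepsilon^*(\alpha,\beta)$, then the problem has no No-instances.*

The second part holds by Definition 2. Membership in NP follows from Lemma 1 of SSB, which states that a non-degenerate system with an exact solution has an $\varepsilon$-solution of polynomial size. It remains to prove hardness. We use the bound $\varepsilon^*\le1/3$ from Theorem 2, whose proof does not depend on this section.

### 3.1 Reducing a Formula to a Single Bank

Call a bank *high* if its recovery rate is at least $1-\varepsilon$.

**Lemma 2** (Flag Gadget)**.** *Fix $\alpha,\beta\in[0,1]$ and a rational $\varepsilon\in(0,1/3)$. Given a CNF formula $\Phi$ with three distinct literals per clause, one can construct in polynomial time a non-degenerate system with a debt-writing bank $f$ such that:*

1. *if $\Phi$ is satisfiable, some exact solution has $r_f=1$;*
2. *if $\Phi$ is unsatisfiable, every $\varepsilon$-solution has $r_f\le2/3$.*

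*Proof.* Let $\kappa=\min(\varepsilon,1-3\varepsilon)$. A *gate* is a bank without external assets that owes a debt of $1$ to $t$ and holds a CDS from $s$ on each of its *inputs*. A *small* gate has at most two inputs and its CDSs have notional $1$. A *large* gate has any number of inputs and its CDSs have notional $3/\kappa$.

If $r_s=1$ and all inputs have rates in $\{0,1\}$, the exact clearing condition says that the rate of the gate is the NAND of its inputs. In an $\varepsilon$-solution we have two one-sided guarantees.

- If all $k\le2$ inputs of a small gate are high, then $x\le k\varepsilon<1-\varepsilon$. So (D) holds, and the rate of the gate is at most $(k+1)\varepsilon\le1-\kappa$.
- If some input of a large gate has rate at most $1-\kappa$, then $x\ge3r_s>2$. So (S) holds, and the gate is high.

For each literal $\ell$, take a large gate $p_\ell$ whose only input is $p_{\neg\ell}$. For each clause $\ell_1\vee\ell_2\vee\ell_3$, take a small gate $d_1$ on $p_{\ell_1},p_{\ell_2}$, a large gate $d_2$ on $d_1$, and a small gate $d_3$ on $d_2,p_{\ell_3}$. Let $o$ be a large gate on all the gates $d_3$, and let $f$ be a small gate on $o$.

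Given a satisfying assignment, give $p_\ell$ rate $1$ if $\ell$ is false and $0$ otherwise. Put $r_s=r_t=1$ and evaluate the remaining gates. This is an exact solution. Every $d_3$ has rate $1$, so $r_o=0$ and $r_f=1$.

Now let $\Phi$ be unsatisfiable and let $r$ be an $\varepsilon$-solution. If $p_{\neg\ell}$ is not high, its rate is at most $1-\kappa$, so $p_\ell$ is high. For each variable, choose a literal whose bank is high and declare it false. Some clause has three false literals. In that clause, $r_{d_1}\le1-\kappa$, so $d_2$ is high, so $r_{d_3}\le1-\kappa$. Hence $o$ is high and $r_f\le2\varepsilon<2/3$. $\square$

### 3.2 Switching an Unsolvable System

In the unsatisfiable case we do not know the exact value of $r_f$. We therefore prepare one copy of an unsolvable system for each value on a grid.

*Proof of Theorem 1, hardness.* Since $\varepsilon<\varepsilon^*$, there are $\varepsilon_1>\varepsilon$ and a non-degenerate system $Z$ with no $\varepsilon_1$-solution. By Lemma 1, after decreasing $\varepsilon_1$ slightly, we may assume that $Z$ has rational data. Let $n$ be its number of banks, and let $\delta>0$ be a small rational. Both $Z$ and $\delta$ depend only on $\alpha,\beta,\varepsilon$.

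We reduce from 3SAT. Given $\Phi$, build the system of Lemma 2. For each $\gamma\in\Gamma_\delta$, add a separate copy $Z_\gamma$ of $Z$ with two changes:

- Each debt of notional $c>0$ is replaced by a debt of notional $\delta$ and a CDS on $f$ of notional $c/\gamma$, with the same writer and holder.
- Each bank receives additional external assets $n\delta$.

The result is non-degenerate. The copies do not affect the assets or liabilities of the banks from Lemma 2.

If $\Phi$ is satisfiable, take an exact solution with $r_f=1$ and give rate $1$ to all banks in the copies. All CDS liabilities in the copies vanish, and each bank there can pay its debts from its external assets. So we have an exact solution.

If $\Phi$ is unsatisfiable, suppose that $r$ is an $\varepsilon$-solution. Then $1-r_f\in[1/3,1]$. Let $\gamma$ match $1-r_f$. With $r_f$ held fixed, $Z_\gamma$ is the system $Z$ with external assets raised by $n\delta$ and each debt $c$ changed to $\delta+c(1-r_f)/\gamma$. These changes tend to zero with $\delta$, uniformly in $r_f$. For small $\delta$, this system has no $\varepsilon$-solution by Lemma 1. But the restriction of $r$ is one, a contradiction. $\square$

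## 4 The Value of the Threshold

We now compute $\varepsilon^*$. For $0<\varepsilon\le1/3$ and $\rho\ge1$, put
$$h=\frac{1+\varepsilon}{1-\varepsilon},\qquad \varphi(\rho)=\rho(1-\varepsilon-\varepsilon\rho),\qquad q(\rho)=\frac{1-\varepsilon}{1-\varepsilon\rho},\qquad \psi(\rho)=q(\rho)\varphi(\rho),$$
where $q$ and $\psi$ are used only for $\varepsilon\rho<1$. If a recovery rate falls from $1-\varepsilon$ to $1-\varepsilon\rho$, then the loss $1-r$ grows by the factor $\rho$ and the rate shrinks by the factor $q(\rho)$. Further, let
$$W=\{\omega\in[1-2\varepsilon,1-\varepsilon]:\ \alpha(1-\varepsilon-\omega)+\beta\omega\le1-2\varepsilon\}.$$
Put $w=\max W$, or $w=1-2\varepsilon$ if $W$ is empty, and let
$$R=1+2\varepsilon/w .$$
Informally, a reference bank's loss must vary by the factor $R$ before a CDS holder can be forced to react. Consider the two conditions

- **(A)** $\alpha(1+\varepsilon)<\min\{1-2\varepsilon,\ \varphi(R)\}$,
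- **(B)** $\beta(1+\varepsilon)<\min\{1-2\varepsilon,\ \psi(h)\}$.

Both fail at $\varepsilon=1/3$, where $h=2$, $\psi(h)=0$ and $\varphi(R)\le0$. Define
$$E(\alpha,\beta)=\inf\{\varepsilon\in(0,1/3]:\text{ both (A) and (B) fail}\}.$$
Finally, let $\eta=(\sqrt{13}-3)/2\approx0.303$ be the positive root of $1-3\varepsilon-\varepsilon^2$.

**Theorem 2.** *For all $\alpha,\beta\in[0,1]$ we have $E(\alpha,\beta)\le\varepsilon^*(\alpha,\beta)\le1/3$. Moreover,*
$$\varepsilon^*(\alpha,\beta)=E(\alpha,\beta),$$
*except possibly when $\alpha<\beta$ and $(\alpha,\beta)\in(0.18,0.37)\times(0.3,0.5)$. If the two values differ, both lie in $[2-\sqrt3,\ \eta]$.*

The following special cases have simple closed forms.

**Corollary 1.** *Let $m=\min(\alpha,\beta)$.*

1. *We always have $\varepsilon^*\ge\min\{1/4,\ (1-m)/(2+m)\}$. If $m\ge2/5$, then $\varepsilon^*=(1-m)/(2+m)$.*
2. *If $\beta\le\alpha$, then*
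$$\varepsilon^*=\begin{cases}\dfrac{1-\beta}{2+\beta}&\text{if }\beta\ge\eta,\\[3mm]\dfrac{2(1-\beta)}{3-2\beta+\sqrt{9-16\beta+8\beta^2}}&\text{if }\beta\le\eta.\end{cases}$$
3. *$\varepsilon^*(0,1)=1-1/\sqrt2$.*

We prove the lower bound in Sections 4.1 and 4.2 and the upper bound in Sections 4.3 and 4.4. Both use the following facts, which are checked by substitution. First,
$$h\le R\le\frac1{1-2\varepsilon},\qquad\text{and }R=h\text{ if }\beta(1-\varepsilon)\le1-2\varepsilon. \tag{1}$$
Second,
$$\varphi(1)=\psi(1)=1-2\varepsilon,\qquad \frac{\varphi(h)}{1+\varepsilon}=\frac{1-3\varepsilon}{(1-\varepsilon)^2},\qquad\frac{\psi(h)}{1+\varepsilon}=\frac{1-3\varepsilon}{1-2\varepsilon-\varepsilon^2}. \tag{2}$$
The last two fractions decrease strictly in $\varepsilon\in(0,1/3]$. Third,
$$\varphi(\rho)-\varphi(1)=(\rho-1)(1-2\varepsilon-\varepsilon\rho),\qquad \psi(h)-\psi(1)=\frac{(h-1)(1-3\varepsilon-\varepsilon^2)}{1-\varepsilon h}. \tag{3}$$
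Fourth, with $L=1-\varepsilon\rho$,
$$\psi(\rho)=\frac{1-\varepsilon}{\varepsilon}\Big(1+\varepsilon-L-\frac\varepsilon L\Big)\le(1-\varepsilon)\Big(\frac1{\sqrt\varepsilon}-1\Big)^2. \tag{4}$$
The function $\varphi$ is concave in $\rho$, and (4) shows that $\psi$ is concave too.

### 4.1 Chains of Banks

Throughout Sections 4.1 and 4.2, fix $0<\varepsilon'<\varepsilon<1/3$ and put $\Delta=1-\varepsilon'/\varepsilon>0$. We design a system for the error $\varepsilon$ and show that it has no $\varepsilon'$-solution. As before, a bank is *high* if $r\ge1-\varepsilon$. It is *$\rho$-low* if $r\le1-\varepsilon\rho$. Every bank is high or $1$-low, and a bank that is $\rho$-low for some $\rho>1$ is not high.

**Definition 3** (Chain)**.** A *chain* is a list of banks $b_1,\dots,b_K$ with $K\ge2$. Write $z=b_K$. Each $b_j$ has two numbers $U_j,V_j\ge0$ and a *feed* $\pi_j$, which is one of the expressions
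$$1-r_z,\qquad r_{b_{j-1}},\qquad r_{b_{j-1}}(1-r_z).$$
Bank $b_1$ uses the first feed and bank $z$ uses the second. The *nominal* assets and liabilities are
$$\hat a_j=U_j+V_j\pi_j,\qquad \hat a_j'=\alpha U_j+\beta V_j\pi_j,\qquad \hat l_1=1,\qquad \hat l_j=\frac{1-r_{b_{j-1}}}\varepsilon\quad(j>1).$$
Recovery rates for the chain are *consistent* if the following hold for all $j$ and all $\rho\ge1$.

- **(C1)** If $\hat l_j\le1$, and $\hat a_j\ge1+\varepsilon$ or $\hat a_j'\ge1$, then $b_j$ is high.
- **(C2)** If $\hat l_j>0$ and $\hat a_j'/\hat l_j\le\varphi(\rho)/\rho$, then $b_j$ is high or $(\rho+\Delta)$-low.
- **(C3)** If the hypothesis of (C2) holds and also $\hat a_j/\hat l_j\le1-\varepsilon$, then $b_j$ is $(\rho+\Delta)$-low.

Note that $\hat l_j\le1$ if $b_{j-1}$ is high, and $\hat l_j\ge\rho$ if $b_{j-1}$ is $\rho$-low.

To realize a chain, we make each bank much smaller than its predecessor. A grid of copies deals with the unknown rate of the source.

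**Lemma 3** (Realizing a Chain)**.** *If some chain has no consistent recovery rates, then some non-degenerate system has no $\varepsilon'$-solution.*

*Proof.* Let $\delta>0$ be small. Take one source, one sink, and one copy of the chain for each $\gamma\in\Gamma_\delta$. In that copy, $b_j$ has external assets $\delta^jU_j$ and owes a debt of $\delta^{j+1}$ to $t$. In addition, $b_1$ owes a debt of $\delta$ to $t$, and for $j>1$, bank $b_j$ writes to $t$ a CDS on $b_{j-1}$ of notional $\delta^j/\varepsilon$. According to its feed, $b_j$ holds, respectively,

- a CDS on $z$ from $s$, of notional $\delta^jV_j/\gamma$,
- a debt from $b_{j-1}$, of notional $\delta^jV_j$, or
- a CDS on $z$ from $b_{j-1}$, of notional $\delta^jV_j$.

The banks in each contract are distinct, and every bank except $t$ writes debt.

Suppose that $r$ is an $\varepsilon'$-solution, and consider the copy whose $\gamma$ matches $r_s$. With $C=1+\max_jV_j$, we have
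$$\hat l_j\le\frac{l_{b_j}}{\delta^j}\le\hat l_j+C\delta,\qquad(1-\delta)\hat a_j\le\frac{a_{b_j}}{\delta^j}\le\hat a_j,\qquad(1-\delta)\hat a'_j\le\frac{a'_{b_j}}{\delta^j}\le\hat a'_j .$$
We show that the rates in this copy are consistent, which is a contradiction. Here (S) and (D) refer to the error $\varepsilon'$.

Under the hypothesis of (C1), for small $\delta$ we have $x\ge1+\varepsilon'$ or $y\ge1-(\varepsilon-\varepsilon')$. In the first case (S) holds. In the second case each of (S) and (D) gives $r_{b_j}\ge1-\varepsilon$. So $b_j$ is high.

Under the hypothesis of (C2), we have $y\le1-\varepsilon-\varepsilon\rho$. Condition (S) makes $b_j$ high, and (D) gives $r_{b_j}\le y+\varepsilon'\le1-\varepsilon(\rho+\Delta)$. Under the hypothesis of (C3), we also have $x\le1-\varepsilon<1-\varepsilon'$, which excludes (S). $\square$

### 4.2 Systems without Approximate Solutions

Assume that (A) or (B) holds at $\varepsilon$. Our chain consists of an inverter followed by an amplifier. If (B) holds, then $R=h$ by (1), and we put $g(\rho)=\rho\,q(\rho)$. Otherwise we put $g(\rho)=\rho$.

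**Lemma 4** (Amplifier Gadget)**.** *An initial segment of a chain, ending in a bank $b$, can be completed to a chain in which all consistent rates satisfy:*

1. *if $b$ is high, then $z$ is high;*
2. *$z$ is high or $R$-low;*
3. *if $b$ is $\rho$-low for some $\rho\in[1,R]$ with $g(\rho)\ge h$, then $z$ is not high.*

*Proof.* Append $\lceil(R-1)/\Delta\rceil$ banks with the second feed. If (B) holds, give them $U=0$ and $V=h$. Otherwise give them $U=1+\varepsilon$ and $V=0$.

If the predecessor of such a bank is high, then $\hat l\le1$ and $\hat a\ge1+\varepsilon$, so the bank is high by (C1). This proves part 1.

Suppose that the predecessor is $\rho$-low, with $\rho\in[1,R]$. Then $\hat a/\hat l\le(1+\varepsilon)/g(\rho)$. By concavity, (B) gives $\beta(1+\varepsilon)\le\psi(\rho)$ and (A) gives $\alpha(1+\varepsilon)\le\varphi(\rho)$. In both constructions it follows that $\hat a'/\hat l\le\varphi(\rho)/\rho$. By (C2), the bank is high or $(\rho+\Delta)$-low. Since $b$ is high or $1$-low, induction shows that the $k$th appended bank is high or $\min(R,1+k\Delta)$-low. This proves part 2.

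If moreover $g(\rho)\ge h$, then $\hat a/\hat l\le1-\varepsilon$. By (C3), a $\rho$-low predecessor then makes the bank $(\rho+\Delta)$-low, and in particular $\rho$-low. By induction, $z$ is $(\rho+\Delta)$-low. This proves part 3. $\square$

**Lemma 5** (Inverter Gadget)**.** *There are an initial segment of a chain, ending in a bank $b$, and a number $\rho\in[1,R]$ with $g(\rho)\ge h$, such that in every completion all consistent rates satisfy:*

1. *if $z$ is $R$-low, then $b$ is high;*
2. *if $z$ is high, then $b$ is $\rho$-low.*

*Proof.* We distinguish three cases.

*Case 1: (B) holds.* Use a single bank with $U=0$, $V=(1-\varepsilon)/\varepsilon$ and feed $1-r_z$. If $z$ is $R$-low, then $\hat a\ge(1-\varepsilon)h=1+\varepsilon$ and (C1) applies. If $z$ is high, then $\hat a\le1-\varepsilon$ and
$$\hat a'\le\beta(1-\varepsilon)\le\frac{1-2\varepsilon}h=1-\varepsilon-\varepsilon\cdot\frac3h .$$
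Since $h<2$, we have $3/h>1$, and (C3) shows that $b$ is $(3/h)$-low. Take $\rho=\min(h,3/h)$. This works because $g(h)\ge h$ and
$$g(3/h)=\frac{3(1-\varepsilon)^2}{(1-\varepsilon)^2+2\varepsilon^2}>2>h .$$

In the other two cases, (B) fails and (A) holds. We take $\rho=h$. Put $\rho_j=\min(h,1+(j-1)\Delta)$, choose $p$ with $\rho_p=h$, and use banks $b_1,\dots,b_p=b$. For part 2 it suffices to verify the hypothesis of (C3) for $b_j$ and $\rho_j$, assuming that $z$ is high and that $j=1$ or $b_{j-1}$ is $\rho_j$-low. Induction then shows that every $b_j$ is $(\rho_j+\Delta)$-low.

*Case 2: $W$ is nonempty.* Write $\rho_j=\mu_j+(1-\mu_j)h$ with $\mu_j\in[0,1]$. Give $b_j$ the feed $1-r_z$ and
$$U_j=\mu_j(1-\varepsilon-w)+(1-\mu_j)(1+\varepsilon),\qquad V_j=\mu_jw/\varepsilon .$$
If $z$ is $R$-low, then $wR=w+2\varepsilon$ gives $\hat a_j\ge1+\varepsilon$. By (C1) and induction, all $b_j$ are high.

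If $z$ is high, then
$$\hat a_j\le\mu_j(1-\varepsilon)+(1-\mu_j)(1+\varepsilon)=(1-\varepsilon)\rho_j .$$
Since $h\in[1,R]$, condition (A) and concavity give $\alpha(1+\varepsilon)\le\varphi(h)$. As $w\in W$, we obtain
$$\hat a_j'\le\mu_j(1-2\varepsilon)+(1-\mu_j)\alpha(1+\varepsilon)\le\mu_j\varphi(1)+(1-\mu_j)\varphi(h)\le\varphi(\rho_j).$$
Together with $\hat l_j\ge\rho_j$, this is the hypothesis of (C3).

*Case 3: $W$ is empty.* Here $R=1/(1-2\varepsilon)$, and $1-\varepsilon\notin W$ gives $\beta(1-\varepsilon)>1-2\varepsilon$. By (A) we have $\varphi(R)>0$, which means $\varepsilon<1-1/\sqrt2<\eta$. By (3) and concavity, $\psi\ge1-2\varepsilon$ on $[1,h]$.

Let all $U_j=0$. Give $b_1$ the first feed and $V_1=(1-2\varepsilon)/(\beta\varepsilon)$. For $j>1$, give $b_j$ the third feed and $V_j=V_1/(1-\varepsilon)$.

If $z$ is $R$-low, and $j=1$ or $b_{j-1}$ is high, then $\hat a_j'\ge1$. By (C1) and induction, all $b_j$ are high. If $z$ is high, and $j=1$ or $b_{j-1}$ is $\rho_j$-low, then
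$$\frac{\hat a_j'}{\hat l_j}\le\frac{1-2\varepsilon}{\rho_j\,q(\rho_j)}\le\frac{\varphi(\rho_j)}{\rho_j},\qquad\frac{\hat a_j}{\hat l_j}\le\frac{1-2\varepsilon}\beta<1-\varepsilon .$$
This is the hypothesis of (C3). $\square$

**Proposition 1.** *If (A) or (B) holds at $\varepsilon\in(0,1/3)$, then $\varepsilon^*\ge\varepsilon$.*

*Proof.* Complete the inverter by the amplifier and suppose that consistent rates exist. If $z$ is high, then $b$ is $\rho$-low with $g(\rho)\ge h$, so $z$ is not high. If $z$ is not high, then it is $R$-low, so $b$ is high, so $z$ is high. Both cases are impossible. By Lemma 3, some system has no $\varepsilon'$-solution. This holds for every $\varepsilon'\in(0,\varepsilon)$. $\square$

### 4.3 Existence via Ordered Recovery Rate Vectors

We now show a converse. Solutions exist if there is a loss ratio that can be neither amplified nor inverted.

**Definition 4** (Safe Ratio)**.** Let $0<\varepsilon\le1/3$. A number $\rho\in[1,1/(1-2\varepsilon)]$ with $\varepsilon\rho<1$ is *safe* at $\varepsilon$ if

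1. $\varphi(\rho)\le\alpha(1+\varepsilon)$ and $\psi(\rho)\le\min\{1,\beta(1+\varepsilon)\}$, and
2. for all $u,v\ge0$ with $u+v\ge1+\varepsilon$, we have $u+v/\rho\ge1-\varepsilon$ or $\alpha u+\beta v/\rho\ge1-2\varepsilon$.

**Proposition 2.** *If some $\rho$ is safe at $\varepsilon$, then $\varepsilon^*\le\varepsilon$.*

*Proof.* Fix a non-degenerate system and any $\bar\varepsilon>\varepsilon$. We construct an $\bar\varepsilon$-solution. Put
$$H=1-\varepsilon,\qquad L=1-\varepsilon\rho,\qquad q=q(\rho)=H/L,\qquad T=|N|+1 .$$
Let $P$ be the set of tuples $(r^1,\dots,r^T)$ of vectors in $[0,H]^N$ with
$$r^1\le r^2\le\dots\le r^T\le q\,r^1 .$$
This set is nonempty, compact and convex.

*Step 1: Comparing the vectors.* Take a tuple in $P$ and indices $\sigma\le\tau$. For $\zeta\in[0,H]$ we have $1-\zeta/q\le\rho(1-\zeta)$, because this linear inequality holds at $0$ and at $H$. Hence every bank $k$ satisfies
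$$r_k^\sigma\le r_k^\tau\le q\,r_k^\sigma,\qquad 1-r_k^\tau\le1-r_k^\sigma\le\rho(1-r_k^\tau).$$
It follows that $l_{i,j}(r^\tau)\le l_{i,j}(r^\sigma)\le\rho\,l_{i,j}(r^\tau)$ for all $i,j$.

Fix a bank that writes a contract, and write $u^\tau,v^\tau,x^\tau,y^\tau$ for its ratios at $r^\tau$. Termwise comparison gives
$$u^\tau\ge u^\sigma,\qquad v^\tau\ge v^\sigma/\rho\qquad\text{for }\sigma\le\tau. \tag{5}$$
In the other direction it gives $u^\sigma\ge u^\tau/\rho$ and $v^\sigma\ge v^\tau/(q\rho)$. Therefore
$$u^\tau\ge u^\sigma/\rho,\qquad v^\tau\ge v^\sigma/(q\rho)\qquad\text{for all }\sigma,\tau. \tag{6}$$

*Step 2: A continuous map on $P$.* Choose thresholds $1+\bar\varepsilon=\theta_0>\theta_1>\dots>\theta_T=1+\varepsilon$. For a bank that writes a contract, define
$$X^\tau=\max_{\sigma\le\tau}x^\sigma,\qquad Y^\tau=\max_{\sigma\le\tau}y^\sigma,\qquad\chi^\tau=\Big[\frac{X^\tau-\theta_\tau}{\theta_{\tau-1}-\theta_\tau}\Big],$$
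$$M^\tau=\max\big\{H\chi^\tau,\ \min(1,Y^\tau)-\varepsilon\big\},\qquad G^\tau=\max\{M^\tau,\ M^T/q\}.$$
For a bank that writes no contract, let $G^\tau=H$.

If $\chi^\tau>0$ and $\tau'>\tau$, then $X^{\tau'}>\theta_\tau\ge\theta_{\tau'-1}$, so $\chi^{\tau'}=1$. Thus $\chi^\tau$ is nondecreasing in $\tau$, and it lies strictly between $0$ and $1$ for at most one $\tau$. Hence $M^\tau$ and $G^\tau$ are nondecreasing in $\tau$. They lie in $[0,H]$, and $G^T=M^T\le qG^1$. So $G$ is a continuous map from $P$ to $P$.

By Brouwer's theorem, $G$ has a fixed point. Since $T>|N|$, there is an index $\tau$ at which every contract-writing bank has $\chi^\tau\in\{0,1\}$. We claim that $r^\tau$ is an $\bar\varepsilon$-solution. Banks that write no contract have rate $H$, as required. Fix any other bank. Its rate is $G^\tau$.

*Step 3: The case $\chi^\tau=1$.* Here $G^\tau=H$, and $x^\sigma\ge1+\varepsilon$ for some $\sigma\le\tau$. By (5) and the second safety condition, $x^\tau\ge1-\varepsilon$ or $y^\tau\ge1-2\varepsilon$. If $x^\tau\ge1-\varepsilon$, then (S) holds. Otherwise $1-2\varepsilon\le y^\tau\le x^\tau<1-\varepsilon$, and (D) holds.

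*Step 4: The case $\chi^\tau=0$.* Here $x^\tau\le\theta_\tau<1+\bar\varepsilon$. If $y^\tau>1$, then $G^\tau=H$ and $x^\tau>1$, so (S) holds. Otherwise $G^\tau\ge y^\tau-\varepsilon$. To obtain (D), it remains to bound both $M^\tau$ and $M^T/q$ by $y^\tau+\varepsilon$.

By (5) and $1/\rho\ge1-2\varepsilon$,
$$y^\tau\ge(1-2\varepsilon)\min(1,Y^\tau)\ge\min(1,Y^\tau)-2\varepsilon .$$
Since $\chi^\tau=0$, this gives $M^\tau\le y^\tau+\varepsilon$.

For $M^T/q$, suppose first that $\chi^T>0$. Then $x^\sigma\ge1+\varepsilon$ for some $\sigma$. By (6) and the first safety condition,
$$y^\tau\ge\min\{\alpha,\beta/q\}\,\frac{1+\varepsilon}\rho\ge\frac{\varphi(\rho)}\rho=L-\varepsilon .$$
Hence $M^T/q\le H/q=L\le y^\tau+\varepsilon$.

Suppose next that $\chi^T=0$, and put $\zeta=M^T$. We may assume $\zeta>0$, so that $Y^T\ge\zeta+\varepsilon$. By (6) and $q\rho(L-\varepsilon)=\psi(\rho)\le1$,
$$y^\tau+\varepsilon\ge\frac{\zeta+\varepsilon}{q\rho}+\varepsilon\ge(\zeta+\varepsilon)(L-\varepsilon)+\varepsilon\ge\frac\zeta q .$$
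The last inequality is linear in $\zeta\in[0,H]$. It holds at $\zeta=0$, and at $\zeta=H$ both sides equal $L$. $\square$

### 4.4 Matching the Bounds

**Lemma 6.** *The second condition of Definition 4 holds for every $\rho\in[1,h]$. If $\alpha(1+\varepsilon)\le1-2\varepsilon$, it also holds for $\rho=R$.*

*Proof.* For $\rho\le h$ we have $u+v/\rho\ge(1+\varepsilon)/h=1-\varepsilon$.

Suppose that $(u,v)$ violates the condition for $\rho=R$. Take a convex combination $(u',v')$ of $(u,v)$ and $(1+\varepsilon,0)$ such that $u'+v'/R=1-\varepsilon$. Both weights are positive, so
$$u'>0,\qquad u'+v'\ge1+\varepsilon,\qquad\alpha u'+\beta v'/R<1-2\varepsilon .$$
Put $\omega=v'/R$. Then $(R-1)\omega\ge2\varepsilon$, so $w\le\omega<1-\varepsilon$. Also $\alpha(1-\varepsilon-\omega)+\beta\omega<1-2\varepsilon$. Hence numbers slightly larger than $\omega$ belong to $W$. This contradicts the definition of $w$. $\square$

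*Proof of Theorem 2.* For every $\varepsilon\in(0,E)$, one of (A) and (B) holds, so Proposition 1 gives $\varepsilon^*\ge E$. At $\varepsilon=1/3$, the ratio $h=2$ has $\varphi(h)=\psi(h)=0$ and is safe by Lemma 6. Proposition 2 gives $\varepsilon^*\le1/3$.

Now suppose that $E<\varepsilon^*$. Take any positive $\varepsilon<\varepsilon^*$ at which (A) and (B) both fail. Such $\varepsilon$ exist arbitrarily close to $E$. By Proposition 2, no ratio is safe at $\varepsilon$. Write $\bar\alpha=\alpha(1+\varepsilon)$ and $\bar\beta=\beta(1+\varepsilon)$. In each case below, Lemma 6 supplies the second safety condition.

If $\bar\alpha,\bar\beta\ge1-2\varepsilon$, then $\rho=1$ is safe, a contradiction.

If $\bar\beta<1-2\varepsilon$, then $R=h$ by (1). Since (B) fails, $\varphi(h)\le\psi(h)\le\bar\beta<1-2\varepsilon$. Since (A) fails, it follows that $\varphi(h)\le\bar\alpha$. So $\rho=h$ is safe, again a contradiction.

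Therefore $\bar\alpha<1-2\varepsilon\le\bar\beta$. Since (A) fails, $\varphi(R)\le\bar\alpha<\varphi(1)$. By (3) this means $\varepsilon R>1-2\varepsilon$. With (1) we get $(1-2\varepsilon)^2<\varepsilon$, so $\varepsilon>1/4$. Then (4) gives $\psi(R)<3/4$. As $R$ is not safe, we must have $\bar\beta<\psi(R)$.

We claim that $R=h$. If $\varepsilon\le2/7$, then
$$\beta<\frac{3/4}{5/4}=\frac35\le\frac{1-2\varepsilon}{1-\varepsilon}.$$
If $\varepsilon>2/7$, then (4) gives $\psi(R)<0.55$, so $\beta<1/2\le(1-2\varepsilon)/(1-\varepsilon)$. In both cases (1) proves the claim.

We now have $\varphi(h)\le\bar\alpha<1-2\varepsilon\le\bar\beta<\psi(h)$. By (3), this forces $2-\sqrt3<\varepsilon<\eta$. Letting $\varepsilon$ approach $E$ shows that $E\ge2-\sqrt3$. By (2), the same inequalities read
$$\frac{1-3\varepsilon}{(1-\varepsilon)^2}\le\alpha<\frac{1-2\varepsilon}{1+\varepsilon}\le\beta<\frac{1-3\varepsilon}{1-2\varepsilon-\varepsilon^2}.$$
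In particular $\alpha<\beta$. All three fractions decrease in $\varepsilon$. Evaluating them at $\eta$ and at $2-\sqrt3$ gives
$$0.18<\frac{1-3\eta}{(1-\eta)^2}<\alpha<\frac{\sqrt3-1}2<0.37,\qquad0.3<\frac{1-2\eta}{1+\eta}<\beta<\frac12 .$$
So $(\alpha,\beta)$ lies in the stated rectangle.

Finally, at the error $\eta$ we have $\psi(h)=1-2\eta$ by (3). By (2) and the two lower bounds just obtained, $h$ is safe at $\eta$. Hence $\varepsilon^*\le\eta$. $\square$

*Proof of Corollary 1.* For $\varepsilon<1/4$ we have $\varepsilon R<1-2\varepsilon$ and $\varepsilon<\eta$. By (3), both minima in (A) and (B) then equal $1-2\varepsilon$. So one of the conditions holds if also $\varepsilon<(1-m)/(2+m)$. Conversely, both fail whenever $\varepsilon\ge(1-m)/(2+m)$. If $m\ge2/5$, then $(1-m)/(2+m)\le1/4$ and $(\alpha,\beta)$ is outside the rectangle. This proves part 1.

If $\beta\le\alpha$, then (A) implies $R=h$ by (1), and hence implies (B) because $\varphi(h)\le\psi(h)$. By (2), condition (B) reads
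$$\beta<\min\Big\{\frac{1-2\varepsilon}{1+\varepsilon},\ \frac{1-3\varepsilon}{1-2\varepsilon-\varepsilon^2}\Big\}.$$
Both terms decrease in $\varepsilon$. By (3), the first is the smaller for $\varepsilon<\eta$ and the second for $\varepsilon>\eta$. Both equal $\eta$ at $\varepsilon=\eta$. Solving for $\varepsilon$ gives part 2.

If $(\alpha,\beta)=(0,1)$, then (B) always fails and $R=1/(1-2\varepsilon)$. Condition (A) says $\varphi(R)>0$, that is, $\varepsilon<1-1/\sqrt2$. This proves part 3. $\square$

## 5 Conclusion

For every choice of default costs, approximate clearing with CDSs has a threshold. Above it, every non-degenerate network has an approximate solution. Below it, distinguishing exactly solvable networks from networks with no approximate solution is NP-complete. The hardness found by SSB therefore persists at substantial errors. For small default costs, the threshold is about a third of the share of assets lost in a default, taking the larger of the two shares.

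Several questions remain open. We have not determined the threshold for $\alpha<\beta$ inside the rectangle of Theorem 2. In the unresolved case, external assets can amplify small jumps and interbank assets can amplify large ones, so chains that mix the two may beat our lower bound. We have also left open the behavior at $\varepsilon=\varepsilon^*$, and the complexity of finding the solutions whose existence we prove.
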